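# Convergence of Newton's method beyond Wang's radius in uniformly convex complex Banach space

Claude

*Autonomous unpublished manuscript*

Wang's radius for the convergence ball of Newton's method, under the Lipschitz condition with a nondecreasing average $L$, is optimal over the real field. We show that in a uniformly convex complex space it can be enlarged as soon as the same condition holds in a larger ball, unless $L$ comes from an odd holomorphic function. For constant $L$ and a hypothesis ball of radius $R>2/(3L)$, the optimal radius is $(\sqrt{L^2R^2+2LR}-LR)/L$ instead of $2/(3L)$. This is proved for all such $R$ in the complex plane, and for $LR\le 3/4$ in complex Hilbert space. Smale's radius $(5-\sqrt{17})/(4\gamma)$ is also enlarged in Hilbert space.

## 1. Introduction

Let $f$ map an open subset of a Banach space $X\ne\{0\}$ into a Banach space $Y$, and let $x^*$ be a zero of $f$ with $f'(x^*)$ invertible. We ask for the largest open ball $B(x^*,s)$ from which Newton's method

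$$x_{n+1}=N(x_n),\qquad N(x)=x-f'(x)^{-1}f(x),\tag{1.1}$$

is guaranteed to converge to $x^*$. Wang (2000) assumed the radius Lipschitz condition with $L$ average,

$$\|f'(x^*)^{-1}(f'(x)-f'(x^*+\tau(x-x^*)))\|\le\int_{\tau\|x-x^*\|}^{\|x-x^*\|}L(u)\,du,\quad x\in B(x^*,R),\ 0\le\tau\le1,\tag{1.2}$$

where $L$ is positive and nondecreasing. Put

$$\omega(t)=\int_0^tL(u)\,du,\qquad \varphi(t)=\frac{\int_0^tuL(u)\,du}{1-\omega(t)}\quad(\omega(t)<1),\tag{1.3}$$

and let $r>0$ solve $\varphi(r)=r$. His main theorem states that if $R\ge r$, then (1.1) converges quadratically from $B(x^*,r)$, whether $X$ is real or complex. Constant $L$ gives the radius $2/(3L)$ of Rheinboldt (1978) and Traub & Woźniakowski (1979). The choice $L(u)=2\gamma(1-\gamma u)^{-3}$ gives the radius $(5-\sqrt{17})/(4\gamma)$ of Smale (1986).

Wang & Li (2003) and Ferreira (2011) removed the monotonicity of $L$, and Proinov (2009) gave a general theory based on gauge functions. Argyros (2004) obtained $2/(2L_0+L)$ from an additional centre Lipschitz constant $L_0\le L$, and Argyros & George (2016) compute the constants on smaller domains. When only (1.2) is known, none of these results goes beyond $r$. Indeed, Wang proved that $r$ is optimal, Ferreira states this for every $R>r$, and Rubbens et al. (2025) show that the error bound for constant $L$ is attained at every step.

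The extremal functions in these optimality proofs are real and are pieced together at $x^*$. Over the complex field a differentiable map is holomorphic, and such a construction is not available. We show that this changes the radius: one Newton step can be extremal, but in general two consecutive steps cannot. For complex $X$ and $R>r$, we obtain the following from (1.2) alone.

* If $X$ is uniformly convex, the method converges from a ball larger than $B(x^*,r)$, with radius independent of $f$, if and only if $L$ is not exceptional in the sense of Definition 2.1. No $L$ with $L(0+)>0$ is exceptional.
* If moreover $L$ is a power series with nonnegative coefficients and is not odd, then for $R$ sufficiently near $r$ the optimal radius is the solution of $\varphi(s)=R$. Thus Wang's requirement that the first step reduce the error is replaced by the requirement that it stay in $B(x^*,R)$.
* For constant $L$, this exact formula holds for $LR\le3/4$ in every complex Hilbert space. For $X=\mathbb C$ it holds for all $R>r$, and the radius tends to $1/L$ as $R\to\infty$.

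An example in $\ell^1$ shows that uniform convexity cannot simply be omitted. In arbitrary complex Banach spaces we prove instead that the centre condition alone, on a ball with $L_0R\ge100/99$, gives the radius $2/(3L_0)$. This exceeds Argyros' radius whenever $L_0<L$. Finally, Smale's constant $0.2192\ldots$ is raised to $0.2236\ldots$ in real or complex Hilbert space.

## 2. The Lipschitz condition with $L$ average in complex space

Spaces are complex unless stated otherwise, so a Fréchet differentiable $f$ is holomorphic. The function $L$ is positive and nondecreasing on $(0,R_0)$, and we assume that $r$ exists and $r\le R<R_0$.

Since $\int_0^tuL(u)\,du=t^2\int_0^1\tau L(\tau t)\,d\tau$, the quotient $\varphi(t)/t^2$ increases. Hence $\varphi(t)<t$ for $0<t<r$, and $r<\varphi^{-1}(R)<R$ when $R>r$. The equation for $r$ can be written

$$\int_0^r(u+r)L(u)\,du=r.\tag{2.1}$$

Let $r_X(L,R)$ be the largest $s\le R$ such that, for every $f$ satisfying (1.2), the iteration (1.1) is well defined and converges to $x^*$ from every point of $B(x^*,s)$. Wang's theorem says that $r_X(L,R)\ge r$.

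**DEFINITION 2.1** An *$R$-extension* of $L$ is a holomorphic function $g$ on $|z|<R$ such that $g=L$ on $(0,r)$ and $|g(z)|\le L(|z|)$ for $0<|z|<R$. We call $L$ *exceptional at $R$* if it has an odd $R$-extension.

In all proofs we translate $x^*$ to $0$ and replace $f$ by $f'(0)^{-1}f$, which does not change the iteration. Thus $f(0)=0$ and $f'(0)=I$. For a unit vector $e$ put $G_e(z)=\frac{d}{dz}f'(ze)$. The first lemma is a rearrangement of Wang's one-step estimate.

**LEMMA 2.2** Suppose that (1.2) holds. Then $\|G_e(z)\|\le L(|z|)$ for $0<|z|<R$. If $0<t<R$ and $\omega(t)<1$, then $x^+=N(te)$ exists and

$$x^+=\int_0^tG_e(u)(ue-x^+)\,du,\qquad \|x^+\|\le\varphi(t).\tag{2.2}$$

If $X$ is a Hilbert space, $0<\kappa\le\|x^+\|$ and $e^+=x^+/\|x^+\|$, then

$$\kappa\le\int_0^t\operatorname{Re}\langle G_e(u)(ue-\kappa e^+),e^+\rangle\,du.\tag{2.3}$$

*Proof.* The bound on $G_e$ follows by taking $x=ze$ in (1.2), dividing by $(1-\tau)|z|$ and letting $\tau\to1$. The operator $f'(te)=I+\int_0^tG_e(u)\,du$ is therefore invertible, and

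$$f'(te)x^+=f'(te)te-f(te)=\int_0^tuG_e(u)e\,du.$$

This gives (2.2). In a Hilbert space it also gives

$$\|x^+\|\Big(1+\int_0^t\operatorname{Re}\langle G_e(u)e^+,e^+\rangle\,du\Big)=\int_0^tu\operatorname{Re}\langle G_e(u)e,e^+\rangle\,du.$$

The bracket is at least $1-\omega(t)>0$, so replacing $\|x^+\|$ by $\kappa$ yields (2.3). □

In particular, $N$ maps $B(0,r)$ into itself.

**LEMMA 2.3** If the $n$th iterate $N^n$ is defined on $B(0,s)$ and maps it into $B(0,S)$, then $\|N^n(x)\|\le S(\|x\|/s)^{2^n}$ on $B(0,s)$.

*Proof.* The map $N$ is holomorphic wherever it is defined, and $N(x)=O(\|x\|^2)$. For a unit vector $e$, the function $z\mapsto N^n(ze)$ thus vanishes to order at least $2^n$ at $0$. Apply Schwarz's lemma. □

## 3. Convergence ball in uniformly convex space

**THEOREM 3.1** Suppose that $X$ is uniformly convex, $R\ge r$, and $L$ is not exceptional at $R$. Then there is $r_1>r$, depending only on $L$, $R$ and the modulus of convexity of $X$, with the following property. If $r<s\le r_1$ and $f$ satisfies (1.2) in the ball of radius $\max\{R,\varphi(s)\}$, then Newton's method converges for all $x_0\in B(x^*,s)$, and

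$$\|x_n-x^*\|\le r\Big(\frac{\|x_0-x^*\|}{s}\Big)^{2^n},\qquad n=2,3,\ldots.\tag{3.1}$$

If $L$ has no $R$-extension at all, the conclusion holds in every complex Banach space, with $r_1$ depending only on $L$ and $R$.

*Proof.* For $s$ near $r$ we have $\varphi(s)<R_0$ and $\omega(\varphi(s))<1$, so $x_1$ and $x_2$ exist. By Lemma 2.3 and the invariance of $B(0,r)$, it suffices to prove that $\|x_2\|<r$.

Suppose that no $r_1$ has this property. Then there are counterexamples with $s=s_j\downarrow r$, in spaces with the same modulus of convexity. We mostly suppress the index $j$; all limits are taken as $j\to\infty$.

Write $x_i=t_ie_i$ with $t_i=\|x_i\|$. Since $t_2\ge r$, also $t_0,t_1\ge r$. As $t_0<s_j$ and $t_{i+1}\le\varphi(t_i)$, all three numbers tend to $r$. Hence (2.2) gives

$$t_{i+1}e_{i+1}=\int_0^rG_{e_i}(u)(ue_i-t_{i+1}e_{i+1})\,du+o(1),\qquad i=0,1.\tag{3.2}$$

For $0\le u\le r$ we have

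$$\|ue_i-t_{i+1}e_{i+1}\|\le u+t_{i+1}-u(2-\|e_i-e_{i+1}\|).$$

Taking norms in (3.2) and using (2.1), we get

$$(2-\|e_i-e_{i+1}\|)\int_0^ruL(u)\,du\le o(1).$$

Uniform convexity now implies

$$\|e_0+e_1\|\to0,\qquad\|e_1+e_2\|\to0.\tag{3.3}$$

Choose a functional $\ell$ with $\|\ell\|=\ell(e_0)=1$, and put

$$g_j(z)=-\frac{d^2}{dz^2}\ell f(ze_0)=-\ell(G_{e_0}(z)e_0),\qquad h_j(z)=-\frac{d^2}{dz^2}\ell f(ze_1)=-\ell(G_{e_1}(z)e_1).$$

Both functions are holomorphic on $|z|<R$ and bounded by $L(|z|)$. By Montel's theorem we may assume that $g_j\to g$ locally uniformly, with $|g(z)|\le L(|z|)$.

Since $\|f'(x)\|\le1+\omega(\|x\|)$,

$$|\ell f(ze_1)-\ell f(-ze_0)|\le(1+\omega(|z|))\,|z|\,\|e_0+e_1\|\to0$$

locally uniformly. We may differentiate twice, and obtain $h_j(z)\to g(-z)$.

Now apply $\ell$ to (3.2). By (3.3), $\ell(e_1)\to-1$ and $\ell(e_2)\to1$, and inside the integral $-e_{i+1}$ can be replaced by $e_i$ with an error $o(1)$. Dominated convergence gives

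$$r=\int_0^r(u+r)g(u)\,du,\qquad r=-\int_0^r(u+r)g(-u)\,du.$$

Compare these identities with (2.1). Since $|g(\pm u)|\le L(u)$, they force

$$g(u)=L(u)=-g(-u)$$

almost everywhere on $(0,r)$. The equalities hold everywhere on $(0,r)$, because $L$ is monotone and $g$ is continuous. By the identity theorem $g$ is odd. Thus $L$ is exceptional at $R$, a contradiction.

For the last assertion we use only (3.2) with $i=0$. Choose instead $\|\ell\|=\ell(e_1)=1$, and let $g$ be a subsequential limit of $\ell(G_{e_0}(z)e_0)$. Then

$$\operatorname{Re}\int_0^rug(u)\,du\ge r(1-\omega(r))=\int_0^ruL(u)\,du.$$

As before, $g$ is an $R$-extension of $L$, which is again a contradiction. □

## 4. Convergence ball for a constant $L$

For constant $L$ we have $r=2/(3L)$, $\varphi(t)=Lt^2/(2(1-Lt))$, and

$$s=\varphi^{-1}(R)=\frac{\sqrt{L^2R^2+2LR}-LR}{L}.\tag{4.1}$$

We begin with one complex variable. Here an orbit may stay outside Wang's ball for many steps, and we control it by an invariant set adapted to $f$.

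**THEOREM 4.1** Suppose that $X=\mathbb C$ and that (1.2) holds with constant $L$ and $LR>2/3$. Let $s$ be given by (4.1). Then Newton's method converges for all $x_0\in B(x^*,s)$, and

$$|x_n-x^*|\le R\,(|x_0-x^*|/s)^{2^n},\qquad n=1,2,\ldots.$$

*Proof.* Scale so that $L=1$. By Lemma 2.3 it suffices to show that the iterates exist and stay in $|z|<R$. Put $\beta=2/R$ and define $\delta\in(0,1)$ by $\beta=\delta(2+\delta)$. Then $s=2/(2+\delta)=\delta R$.

The function $g(z)=-f''(z)=\sum_{k\ge0}c_k(z/R)^k$ satisfies $|g|\le1$. Put $b=1-|c_0|^2$. Wiener's coefficient inequality (see Bohr, 1914) and the Schwarz–Pick lemma give

$$|c_k|\le b\quad(k\ge1),\qquad 1-|g(z)|^2\ge b\,\frac{R-|z|}{R+|z|}.\tag{4.2}$$

Define

$$p(z)=\int_0^1g(\tau z)\,d\tau,\qquad q(z)=2\int_0^1\tau g(\tau z)\,d\tau.$$

Then $|p|,|q|\le1$ and $|p-q|\le\frac12$. By (4.2) and the convexity of $x\mapsto(1-x)/(1+x)$,

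$$1-|p(z)|^2\ge\int_0^1(1-|g(\tau z)|^2)\,d\tau\ge b\,\frac{2R-|z|}{2R+|z|}\ge\frac b3.\tag{4.3}$$

We have $f'=1-zp$ and $zf'-f=-z^2q/2$. In the variable $v=2/z$, the Newton step $z^+=N(z)$ therefore reads

$$q\,v^+=p^2-(v-p)^2=-v^2f'(z).\tag{4.4}$$

Here $p,q$ are evaluated at $z$, and a superscript $+$ denotes evaluation at $z^+$. If $q=0$ and $f'(z)\neq0$, then simply $z^+=0$.

Put $\eta=\dfrac b2\cdot\dfrac{2-\delta}{2+\delta}$ and $\mu=1+\delta+\eta$. On $[0,1]$ we have $3(1+\delta)(2-\delta)\ge2(2+\delta)$ and $(1+2\delta)(2-\delta)\ge2+\delta$. Hence

$$\mu^2-1\ge\beta+2(1+\delta)\eta\ge\beta+\tfrac23b,\qquad \mu^2-\mu\ge\delta(1+\delta)+(1+2\delta)\eta\ge\tfrac12(\beta+b).\tag{4.5}$$

We record two consequences.

(i) If $0<|z|<s$, then $|v-p|>\mu$. Indeed $|v|>2+\delta$, and $1-|p|\ge\eta$ by (4.3).

(ii) If $0<|z|<R$ and $|v-p|>\mu$, then $z^+$ exists and $|z^+|<S:=2/(\beta+b)\le R$. Indeed, by (4.3) and (4.5), the middle member of (4.4) has modulus greater than $\mu^2-|p|^2\ge\beta+b$.

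If $S\le s$, the disc $|z|<s$ is invariant and we are done. Otherwise it is contained in

$$\Omega=\{0\}\cup\{z:\ 0<|z|<S,\ |v-p|>\mu\},$$

and we show that $\Omega$ is invariant. Let $z\in\Omega$ with $z,z^+\ne0$. By (4.4),

$$q(v^+-p^+)=-(v-p)^2+E,\qquad E=q(2p-q-p^+)+(p-q)^2.\tag{4.6}$$

We claim that $|E|\le(\beta+b)/2$. If $b=0$, then $g$ is constant and $E=0$. If $b>0$, put $\rho=S/R=\beta/(\beta+b)<1$. The coefficients of $(z/R)^k$ in $2p-q$, $p$ and $q-p$ are, respectively,

$$\frac{2c_k}{(k+1)(k+2)},\qquad\frac{c_k}{k+1},\qquad\frac{kc_k}{(k+1)(k+2)}.$$

Since $|z|,|z^+|<S$ and the constant terms cancel, (4.2) gives

$$|E|\le|2p-q-p^+|+\tfrac12|p-q|\le b\sum_{k\ge1}\frac{3k+8}{2(k+1)(k+2)}\rho^k.$$

The first two coefficients of this series are $\frac12+\frac5{12}$ and $\frac12+\frac1{12}$, and the others are less than $\frac12$. So $|E|\le\frac b2\sum_{k\ge0}\rho^k=(\beta+b)/2$, as claimed.

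Now (4.5) and (4.6) yield

$$|v^+-p^+|\ge|q|\,|v^+-p^+|>\mu^2-\tfrac12(\beta+b)\ge\mu.$$

Together with (ii), this shows that $z^+\in\Omega$. □

For Hilbert spaces we need a quantitative form of the parity argument of Section 3. Angles are taken with respect to the real inner product $\operatorname{Re}\langle\cdot,\cdot\rangle$. If $e,e^+$ are unit vectors, $\alpha=\angle(e,-e^+)$ and $a,b>0$, then $\|ae-be^+\|^2=(a+b)^2-2ab(1-\cos\alpha)$. Consequently

$$\|ae-be^+\|\le a+b-\frac{ab}{a+b}(1-\cos\alpha).\tag{4.7}$$

**LEMMA 4.2** Let $X$ be a real or complex Hilbert space, $T:X\times X\to X$ a bilinear map with $\|T\|\le1$, and $e_0,e_1,e_2$ unit vectors. Let $0<\lambda_0\le\frac23$, $0<\lambda\le1$ and $\lambda_1\ge\lambda$. For $i=0,1$ put

$$\alpha_i=\angle(e_i,-e_{i+1}),\qquad y_i=\lambda_ie_i-e_{i+1},\qquad d_i=\|y_i\|-\operatorname{Re}\langle T(e_i,y_i),e_{i+1}\rangle.$$

Suppose that for some $\nu\ge1$ and $A_0,A_1,\xi\in[0,1]$,

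$$1-\cos\alpha_0+\nu d_0\le A_0(1-\xi),\qquad1-\cos\alpha_1+\nu d_1\le A_1\xi.\tag{4.8}$$

Then, with $m=1+\frac2\pi\arctan(1/\lambda)$,

$$(2+1/\nu)A_0+(m^2+1/\nu)A_1\ge4.\tag{4.9}$$

*Proof.* For unit vectors put $\Theta(a,b,c)=\arccos\operatorname{Re}\langle T(a,b),c\rangle$. This function is 1-Lipschitz in each argument for the angular distance. To see this, fix the other two arguments. Then $\cos\Theta=\operatorname{Re}\langle\cdot,w\rangle$ with $\|w\|\le1$, so $\Theta$ is the angle to the unit vector $(w,\sqrt{1-\|w\|^2})$ in $X\oplus\mathbb R$.

Since $d_i\ge0$, (4.8) gives $\alpha_i\le\pi/2$, and hence $\|y_i\|\ge1$. Put $\theta_i=\Theta(e_i,y_i/\|y_i\|,e_{i+1})$ and $\psi_i=\angle(e_i,y_i)$, so that $\angle(y_i,-e_{i+1})=\alpha_i-\psi_i$. Then

$$\Theta(e_1,e_1,e_1)=\Theta(-e_1,-e_1,e_1)\le\theta_0+\alpha_0+(\alpha_0-\psi_0),$$

$$\pi-\Theta(e_1,e_1,e_1)=\Theta(e_1,e_1,-e_1)\le\theta_1+\psi_1+\alpha_1.$$

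We have $\psi_i=\psi(\lambda_i,\alpha_i)$, where $\psi(l,\alpha)=\arg(l+\exp(\mathrm i\alpha))$ is nonincreasing in $l$. For $l\le1$ and $0\le\alpha\le\pi/2$, the derivative

$$\frac{\partial\psi}{\partial\alpha}=\frac12+\frac{1-l^2}{2(1+2l\cos\alpha+l^2)}$$

is nondecreasing in $\alpha$ and at least $1/(1+l)$. Thus $\psi_0\ge\frac35\alpha_0$ and, by convexity, $\psi_1\le(m-1)\alpha_1$. Adding the two inequalities for $\Theta$ gives

$$\pi\le(\theta_0+\sqrt2\,\alpha_0)+(\theta_1+m\alpha_1).$$

Finally, $d_i\ge1-\cos\theta_i$, so $\theta_i\le\pi/2$. On $[0,\pi/2]$ we have $1-\cos x\ge4x^2/\pi^2$. By (4.8) and the Cauchy–Schwarz inequality,

$$2\le\sqrt{(2+1/\nu)A_0(1-\xi)}+\sqrt{(m^2+1/\nu)A_1\xi}.$$

One more application of the Cauchy–Schwarz inequality gives (4.9). □

**THEOREM 4.3** Suppose that $X$ is a complex Hilbert space and that (1.2) holds with constant $L$ and $2/3<LR\le3/4$. Let $s$ be given by (4.1). Then Newton's method converges for all $x_0\in B(x^*,s)$, and (3.1) holds.

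*Proof.* Take $L=1$ and $T=f''(0)$, so that $\|T\|\le1$ by Lemma 2.2. As in Theorem 3.1, it suffices to exclude $\|x_2\|\ge\frac23$. If this happens, write $x_i=t_ie_i$ with $t_i=\|x_i\|$. Then

$$\tfrac23\le t_0<\bar s:=\varphi^{-1}(\tfrac34)=\tfrac14(\sqrt{33}-3),\qquad\tfrac23\le t_1<\tfrac34.$$

Fix $i\in\{0,1\}$ and $0<\kappa\le t_{i+1}$, and write $t=t_i$ and $v_u=ue_i-\kappa e_{i+1}$. For fixed $u$, the function $\|v_u\|-\operatorname{Re}\langle G_{e_i}(z)v_u,e_{i+1}\rangle$ is nonnegative and harmonic in $|z|<t$. Harnack's inequality gives

$$\operatorname{Re}\langle G_{e_i}(u)v_u,e_{i+1}\rangle\le\|v_u\|-\frac{t-u}{t+u}\big(\|v_u\|-\operatorname{Re}\langle T(e_i,v_u),e_{i+1}\rangle\big).\tag{4.10}$$

With $k_0=2\ln2-1$ and $k_1=\frac32-2\ln2$, we have

$$\int_0^t\frac{t-u}{t+u}v_u\,du=k_0\kappa t\,y_i,\qquad\text{where}\quad \lambda_i=\frac{k_1}{k_0}\cdot\frac t\kappa,\quad\frac{k_1}{k_0}=0.2943\ldots.$$

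Integrate (4.10) over $(0,t)$. Use (2.3) on the left, (4.7) for the first term on the right, and the triangle inequality for the weighted integral of $\|v_u\|$. Since $t^{-1}\int_0^tu(u+\kappa)^{-1}du\ge(1-\ln2)\min\{1,t/\kappa\}$, division by $\kappa t$ yields

$$(1-\ln2)\min\{1,t/\kappa\}(1-\cos\alpha_i)+k_0d_i\le1+\frac t{2\kappa}-\frac1t.\tag{4.11}$$

Put $\xi=12(t_1-\frac23)\in[0,1]$.

For $i=0$ take $\kappa=t_1$. Then $t/\kappa\ge\frac89$ and $\lambda_0<\frac23$. The right side of (4.11) increases with $t$, so it is at most $\frac{\bar s}2(1/t_1-\frac43)\le\frac{\bar s}{12}(1-\xi)$.

For $i=1$ take $\kappa=\frac23$. Then $t/\kappa\ge1$ and $\lambda_1\ge0.294$. By concavity, the right side is $1+\frac34t_1-1/t_1\le3(t_1-\frac23)=\xi/4$.

Now

$$\frac{k_0}{1-\ln2}>1.25,\qquad\frac{\bar s/12}{\frac89(1-\ln2)}<0.21,\qquad\frac{1/4}{1-\ln2}<0.82.$$

Hence (4.8) holds with $\nu=1.25$, $A_0=0.21$ and $A_1=0.82$. For $\lambda=0.294$ we have $m^2<3.31$. The left side of (4.9) is then less than $2.8\cdot0.21+4.11\cdot0.82=3.9582$, a contradiction. □

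In an arbitrary complex Banach space, holomorphy lets us weaken the hypothesis instead. The proof uses the positive kernel method familiar from inequalities of Bohr's type.

**THEOREM 4.4** Suppose that $X$ is a complex Banach space, $L_0>0$, and

$$\|f'(x^*)^{-1}f'(x)-I\|\le L_0\|x-x^*\|,\qquad x\in B(x^*,R).\tag{4.12}$$

If $t_0=\|x_0-x^*\|<\min\{2/(3L_0),\,0.66R\}$, then Newton's method converges and

$$\|x_n-x^*\|\le\Big(\frac{L_0t_0}{2(1-L_0t_0)}\Big)^{2^n-1}t_0.$$

In particular, it converges from $B(x^*,2/(3L_0))$ when $L_0R\ge100/99$.

*Proof.* Let $\rho=0.66$, $0<t\le t_0$ and $\|e\|=1$. Write $f'(ze)=I+z\Gamma(z)$, where $\Gamma$ is holomorphic and $\|\Gamma\|\le L_0$. Let $P_\rho(\theta)=(1-\rho^2)/(1-2\rho\cos\theta+\rho^2)$. Poisson's formula on the circle $|z|=t/\rho<R$ gives

$$f'(te)te-f(te)=t^2\Big(\Gamma(t)-\int_0^1\tau\Gamma(\tau t)\,d\tau\Big)e=\frac{t^2}{2\pi}\int_{-\pi}^{\pi}K(\theta)\,\Gamma\big(t\exp(\mathrm i\theta)/\rho\big)e\,d\theta,$$

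where $K=P_\rho-\int_0^1\tau P_{\tau\rho}\,d\tau$ has mean value $\frac12$.

Each ratio $P_{\tau\rho}/P_\rho$ is a nonincreasing function of $\cos\theta$, so $K/P_\rho$ is least at $\theta=\pi$. There

$$K(\pi)=\frac{1-\rho}{1+\rho}+\frac12-\frac{2(\rho-\ln(1+\rho))}{\rho^2}>0.001.$$

Thus $K\ge0$, and $\|f'(te)te-f(te)\|\le L_0t^2/2$. Since $\|f'(te)^{-1}\|\le1/(1-L_0t)$, we get $\|N(te)\|\le L_0t^2/(2(1-L_0t))$. Induction completes the proof. □

## 5. The optimality of the radii

Scalar examples can be transferred to any $X$ as follows. Let $p$ be holomorphic with $p(0)=0$, $p'(0)=1$ and $|p''(z)|\le L(|z|)$ for $0<|z|<R$. Choose $e\in X$ and a functional $\ell$ with $\|e\|=\|\ell\|=\ell(e)=1$, and put

$$f(x)=x+(p(\ell x)-\ell x)e.\tag{5.1}$$

Because $L$ is nondecreasing, $f$ satisfies (1.2). On the line $\mathbb Ce$ its Newton iteration is that of $p$.

**THEOREM 5.1** If $R>r$ and $L$ is exceptional at $R$, then $r_X(L,R)=r$ for every complex Banach space $X$.

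*Proof.* Let $g$ be the odd extension, and take $p''=-g$ in (5.1). Then $p$ is odd and its Newton map sends $\pm r$ to $\mp\varphi(r)=\mp r$. This is Wang's two-cycle, which in the present case belongs to a holomorphic function. □

In the next two theorems we suppose that

$$L(u)=\sum_{k\ge2}k(k-1)a_ku^{k-2}\quad(0<u<R_0),\qquad a_k\ge0.\tag{5.2}$$

**THEOREM 5.2** Suppose that (5.2) holds and $R>r$. For every complex Banach space $X$ and every $\sigma>\varphi^{-1}(R)$ sufficiently close to $\varphi^{-1}(R)$, some polynomial map satisfying (1.2) has a Newton two-cycle through a point at distance $\sigma$ from $x^*$. Hence $r_X(L,R)\le\varphi^{-1}(R)$.

*Proof.* Let $\varphi^{-1}(R)<\sigma<R$ with $\omega(\sigma)<1$, and put $h(z)=\vartheta\sum_{k=2}^Ma_kz^k$. Since $\varphi(\sigma)>R$, we can choose $\vartheta\in(0,1)$ and $M$ so that

$$w:=\frac{\sigma h'(\sigma)-h(\sigma)}{1-h'(\sigma)}>R.$$

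We add a correction of Runge type:

$$p(z)=z-h(z)+(-z/w)^n(z-\sigma)^2(b_n+c_nz),$$

where $b_n,c_n$ are determined by $p(-w)=-(w+\sigma)$ and $p'(-w)=1$. The Newton map of $p$ sends $\sigma$ to $-w$ and $-w$ to $\sigma$.

We have $b_n,c_n=O(n)$. On $|z|\le R$ the second derivative of the correction is therefore at most $Cn^3(|z|/w)^{n-2}$ in modulus, with $C$ independent of $n$. Also $w>R$, and $L(u)\ge cu^j$ for some $c>0$ and $j\ge0$. For large $n$ the bound is thus at most $(1-\vartheta)L(|z|)$. Hence $|p''(z)|\le L(|z|)$, and (5.1) applies. □

**THEOREM 5.3** Suppose that (5.2) holds, and let $X=\mathbb C^3$ with the $\ell^1$ norm. There is a map $f$ satisfying (1.2) for every $R<R_0$, with $\|f'(x^*)^{-1}f^{(k)}(x^*)\|=k!\,a_k$ for $k\ge2$, which has a Newton three-cycle on the sphere $\|x-x^*\|=r$.

*Proof.* Index the standard basis $e_i$ modulo 3. Define symmetric $k$-linear maps $T_k$ by

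$$T_k(e_i,\ldots,e_i)=e_{i+1},\qquad T_k(e_i,\ldots,e_i,e_{i+1})=-e_{i+1},$$

with value zero on the basis tuples that are not permutations of these. On $\ell^1$ the norm of a multilinear map is its maximum over basis tuples, so $\|T_k\|=1$.

The map $f(x)=x+\sum_{k\ge2}a_kT_k(x,\ldots,x)$ satisfies $\|f''(x)\|\le L(\|x\|)$, and hence (1.2). With $h(t)=\sum a_kt^k$,

$$f'(te_i)te_i-f(te_i)=(th'(t)-h(t))e_{i+1},\qquad f'(te_i)e_{i+1}=(1-h'(t))e_{i+1}.$$

So $N(te_i)=\varphi(t)e_{i+1}$, and $t=r$ gives the cycle. □

For constant $L=L_0$, this example also shows that $2/(3L_0)$ cannot be increased in Theorem 4.4.

## 6. Consequences of the main theorems

**COROLLARY 6.1** Let $X$ be a uniformly convex complex Banach space and let $R>r$. Then $r_X(L,R)>r$ if and only if $L$ is not exceptional at $R$. In particular, $r_X(L,R)>r$ whenever $L(0+)>0$.

*Proof.* Use Theorem 3.1 with $s=\min\{r_1,\varphi^{-1}(R)\}$, and Theorem 5.1. An odd extension would force $L(0+)=0$. □

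**COROLLARY 6.2** Let $X$ be a uniformly convex complex Banach space. Suppose that (5.2) holds with $a_k>0$ for some even $k$. Then there is $R_1>r$ such that

$$r_X(L,R)=\varphi^{-1}(R),\qquad r<R\le R_1.$$

*Proof.* The series $L$ is not odd, so it is not exceptional at $r$. Apply Theorem 3.1 with $r$ in place of $R$, and put $R_1=\varphi(r_1)$. Theorem 5.2 gives the opposite inequality. □

Theorems 4.1, 4.3 and 5.2 together give the following explicit form.

**COROLLARY 6.3** Let $L$ be constant and $LR>2/3$. If $X=\mathbb C$, or if $X$ is a complex Hilbert space and $LR\le3/4$, then

$$r_X(L,R)=\frac{\sqrt{L^2R^2+2LR}-LR}{L}.$$

For example, in the plane the optimal radius is $(\sqrt3-1)/L$ when $R=1/L$, and $0.954\ldots/L$ when $R=10/L$.

**EXAMPLE 1** Take $L(u)=2\gamma(1-\gamma u)^{-3}$. In a uniformly convex complex space, such as $L^p$ with $1<p<\infty$, Corollary 6.2 gives the exact radius

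$$r_X(L,R)=\frac1{\gamma\big(2+\sqrt{2+1/(\gamma R)}\big)}>\frac{5-\sqrt{17}}{4\gamma},\qquad r<R\le R_1.$$

**EXAMPLE 2** Take $L(u)=cu^a$ with $c>0$ and $a\ge0$, and let $R>r$. In a uniformly convex complex space, Wang's radius is optimal exactly when $a$ is an odd integer. If $a$ is not an integer, $L$ has no $R$-extension, and the radius can be enlarged in every complex Banach space.

**REMARK** In higher dimensions some restriction on $R$ is necessary in Corollary 6.3. On Euclidean $\mathbb C^2$ take

$$f(z)=(z_1-z_1^2/2,\ z_2+z_1z_2/\sqrt2).$$

The matrix $M=f'(z)-I$ is linear in $z$. For $\|z\|=1$, the matrix $I-M^*M$ has positive trace and determinant $|z_2|^4/2$, so (1.2) holds with $L=1$ for every $R$. The point $(\varphi^{-1}(\sqrt2),0)$ is mapped to $(-\sqrt2,0)$, where $f'$ is singular. Thus the formula fails for $LR>\sqrt2$. We have not determined the optimal radius for $LR>3/4$ in Hilbert spaces of dimension at least two.

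## 7. Application to analytic operators under Smale's condition

Under the condition

$$\|f'(x^*)^{-1}f^{(k)}(x^*)\|\le k!\,\gamma^{k-1},\qquad k\ge2,\tag{7.1}$$

the known convergence radius is $(5-\sqrt{17})/(4\gamma)$ (Smale, 1986; Wang, 2000; Malajovich, 2012, Theorem 4.8). Theorem 5.3 with $a_k=\gamma^{k-1}$ confirms, by an analytic example, that it is optimal over all Banach spaces. In Hilbert space it is not optimal.

**THEOREM 7.1** Let $X$ be a real or complex Hilbert space. Suppose that $f$ satisfies (7.1) and is the sum of its Taylor series at $x^*$ in $B(x^*,1/(4\gamma))$. If $\gamma\|x_0-x^*\|<1/\sqrt{20}$, then $\gamma\|x_2-x^*\|<(5-\sqrt{17})/4$, and Newton's method converges quadratically to $x^*$.

*Proof.* Take $\gamma=1$ and $T_k=f^{(k)}(0)/k!$. Over either field, for $0\le u<\frac14$,

$$G_e(u)=\sum_{k\ge2}k(k-1)u^{k-2}T_k(e,\ldots,e,\cdot).$$

So (2.2) and (2.3) hold with $L(u)=2(1-u)^{-3}$ and $\varphi(t)=t^2/(1-4t+2t^2)$. Here $r=0.21922\ldots$. Put $s=1/\sqrt{20}$ and $W=\varphi(s)=0.24322\ldots$. Since $W<\frac14$ and $\omega(W)<1$, both $x_1$ and $x_2$ exist.

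Suppose that $\|x_2\|\ge r$, and write $x_i=t_ie_i$ with $t_i=\|x_i\|$. Then $r\le t_0<s$ and $r\le t_1<W$. For $t=t_i$, $0<\kappa\le t_{i+1}$ and $\zeta=t/\kappa$, inequality (2.3) becomes

$$1\le\sum_{k\ge2}t^{k-1}\operatorname{Re}\langle T_k(e_i,\ldots,e_i,(k-1)\zeta e_i-ke_{i+1}),e_{i+1}\rangle.$$

We use the notation of Lemma 4.2 with $T=T_2$ and $\lambda_i=\zeta/2$. The term $k=2$ equals $t\|\zeta e_i-2e_{i+1}\|-2td_i$. Bounding the other terms by norms and applying (4.7) throughout, we obtain

$$C(1-\cos\alpha_i)+2td_i\le\Delta(t,\kappa):=\frac{1+t^2/\kappa}{(1-t)^2}-2,$$

where

$$C=\sum_{k\ge2}\frac{k(k-1)\zeta}{(k-1)\zeta+k}\,t^{k-1}\ge\min\{1,\zeta\}\sum_{k=2}^6\frac{k(k-1)}{2k-1}\,r^{k-1}\ge0.228\min\{1,\zeta\}.$$

The function $\Delta$ increases with $t$ and is convex in each variable. Also $\Delta(r,r)=\Delta(s,W)=0$. Put $\xi=(t_1-r)/(W-r)$.

For $i=0$ take $\kappa=t_1$. Then $\zeta\ge r/W>0.9$, $\lambda_0<\frac23$, and

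$$\Delta(t_0,t_1)\le(1-\xi)\Delta(s,r)\le0.0374(1-\xi).$$

For $i=1$ take $\kappa=r$. Then $\zeta\ge1$, $\lambda_1\ge\frac12$, and

$$\Delta(t_1,r)\le\xi\Delta(W,r)\le0.2174\,\xi.$$

Since $2r/0.228>1.9$, (4.8) holds with $\nu=1.9$, $A_0=0.19$ and $A_1=0.96$. For $\lambda=\frac12$ we have $m^2<2.91$. The left side of (4.9) is less than $2.53\cdot0.19+3.44\cdot0.96<3.79$, a contradiction.

Hence $\|x_2\|<r$, and quadratic convergence follows from (2.2). □

We do not claim that $1/\sqrt{20}$ is optimal. The theorem concerns the convergence ball. It does not affect Smale's sharp constant $(3-\sqrt7)/2$ for approximate zeros, whose definition requires the very first step to halve the error.

## References

ARGYROS, I. K. 2004 A unifying local–semilocal convergence analysis and applications for two-point Newton-like methods in Banach space. *J. Math. Anal. Appl.* **298**, 374–397.

ARGYROS, I. K. & GEORGE, S. 2016 On a result by Dennis and Schnabel for Newton's method: further improvements. *Appl. Math. Lett.* **55**, 49–53.

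BOHR, H. 1914 A theorem concerning power series. *Proc. London Math. Soc.* (2) **13**, 1–5.

FERREIRA, O. P. 2011 Local convergence of Newton's method under majorant condition. *J. Comput. Appl. Math.* **235**, 1515–1522; arXiv:1002.4534.

MALAJOVICH, G. 2012 Newton iteration, conditioning and zero counting. arXiv:1211.2120.

PROINOV, P. D. 2009 General local convergence theory for a class of iterative processes and its applications to Newton's process. *J. Complexity* **25**, 38–62.

RHEINBOLDT, W. C. 1978 An adaptive continuation process for solving systems of nonlinear equations. *Banach Center Publ.* **3**, 129–142.

RUBBENS, A., BOUSSELMI, N., HENDRICKX, J. M. & GLINEUR, F. 2025 Performance estimation of second-order optimization methods on classes of univariate functions. arXiv:2506.22764.

SMALE, S. 1986 Newton's method estimates from data at one point. *The Merging of Disciplines: New Directions in Pure, Applied and Computational Mathematics* (R. Ewing, K. Gross & C. Martin, eds). New York: Springer, pp. 185–196.

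TRAUB, J. F. & WOŹNIAKOWSKI, H. 1979 Convergence and complexity of Newton iteration for operator equations. *J. Assoc. Comput. Mach.* **26**, 250–258.

WANG, X. 2000 Convergence of Newton's method and uniqueness of the solution of equations in Banach space. *IMA J. Numer. Anal.* **20**, 123–134.

WANG, X. & LI, C. 2003 Convergence of Newton's method and uniqueness of the solution of equations in Banach spaces II. *Acta Math. Sin. (Engl. Ser.)* **19**, 405–412.
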